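# Constant-Time Query Evaluation with PRAMs: Additive Overhead and No Presorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keppeler, Schwentick and Spinrath showed that a CRCW PRAM can evaluate acyclic queries and join queries in constant time with work $O(T^{1+\varepsilon})$, where $T$ is the classical sequential bound. Their algorithms need data values that are small numbers, or presorted relations. This article confines the $\varepsilon$ to a term that depends on the input size alone, and assumes only that data values can be compared in a linear order. For every fixed query and every $\varepsilon>0$, we give deterministic constant-time algorithms with work $O(\mathsf{IN}^{1+\varepsilon}+\mathsf{AGM})$ for join queries and $O(\mathsf{IN}^{w+\varepsilon}+\mathsf{OUT})$ for conjunctive queries of free-connex submodular width $w$. The answers are written without duplicates into arrays of length $O(\mathsf{AGM})$ and $O(\mathsf{OUT})$, respectively. The first bound is worst-case optimal whenever the fractional edge cover number exceeds one. To dispense with presorting, we show that comparison-based padded sorting is possible deterministically in constant time with work $O(n^{1+\varepsilon})$.

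## 1. Introduction

Keppeler, Schwentick and Spinrath [KSS26] began the study of how much work a CRCW PRAM needs to answer a fixed query in constant time. Such a machine cannot count exactly with polynomial work. Their algorithms therefore rely on approximate prefix sums, which turn a sequential bound $T$ into the work bound $T^{1+\varepsilon}$. They also require that the data values are small numbers or that the relations are suitably sorted. For unsorted values that can merely be compared, their bounds grow by a quadratic term.

They leave open whether the overhead can be lowered, for instance to $T\log T$, and whether comparisons alone suffice. They also ask whether PANDA, whose running time is governed by submodular width, has a constant-time counterpart. We make progress on all three questions.

**Example 1.1.** Consider the 4-cycle query over relations of size $N$. The join algorithm of [KSS26] builds up to $N^2$ paths $(a,b,c)$. Each path then requests one processor for each entry in the shorter of the adjacency lists of $a$ and $c$. Only $O(N^2)$ processors are requested, but handing them out costs $N^{2+\varepsilon}$.

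Suppose instead that, within each relation, all adjacency lists had the same length. A processor could then cut its own number into fields and read each field as a position in a list. No intermediate result would be needed. Partitioning the relations by degree nearly achieves this, but creates polylogarithmically many subinstances. We will show that, for every join query, their costs sum to a constant multiple of the AGM bound.

Let $\mathsf{IN}$ be the size of the largest input relation, $\mathsf{OUT}$ the number of answers, and $\mathsf{AGM}$ the AGM bound for the given relation sizes. We write $\mathsf{subw}$ and $\mathsf{fsubw}$ for submodular width and its free-connex variant. They are at most the generalised hypertree widths $\mathsf{ghw}$ and $\mathsf{fghw}$ used in [KSS26]. For the 4-cycle they are $3/2$ instead of $2$.

**Theorem 1.2.** *Fix a conjunctive query $q$ and $\varepsilon>0$. Suppose that data values can be compared in a linear order. The relations need not be sorted. A deterministic Arbitrary CRCW PRAM can evaluate $q$ in constant time with each of the following work bounds:*

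- *(a) $O(\mathsf{IN}^{\mathsf{fsubw}(q)+\varepsilon}+\mathsf{OUT})$;*
- *(b) $O(\mathsf{IN}^{\mathsf{subw}(q)+\varepsilon}(1+\mathsf{OUT})^{1-\gamma})$, where $\gamma>0$ depends only on $q$, and also $O(\mathsf{IN}^{\mathsf{subw}(q)+\varepsilon}+\mathsf{IN}^{\mathsf{subw}(q)}\cdot\mathsf{OUT})$;*
- *(c) $O(\mathsf{IN}^{1+\varepsilon}+\mathsf{AGM})$, if $q$ is a join query.*

*The output array contains every answer exactly once and may have empty cells. Its length is $O(\mathsf{OUT})$ in (a) and (b), and $O(\mathsf{AGM})$ in (c). For every $\lambda>0$, additional work $O(\mathsf{OUT}^{1+\varepsilon})$ reduces the length to at most $(1+\lambda)\mathsf{OUT}$.*

| Query class | [KSS26]: small values or presorted | This article: comparisons only |
|---|---|---|
| Free-connex acyclic | $(\mathsf{IN}+\mathsf{OUT})^{1+\varepsilon}$ | $\mathsf{IN}^{1+\varepsilon}+\mathsf{OUT}$ |
| Acyclic | $(\mathsf{IN}\cdot\mathsf{OUT})^{1+\varepsilon}$ | $\mathsf{IN}^{1+\varepsilon}+\mathsf{IN}\cdot\mathsf{OUT}$ |
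| Conjunctive | $(\mathsf{IN}^{\mathsf{fghw}}+\mathsf{OUT})^{1+\varepsilon}$ | $\mathsf{IN}^{\mathsf{fsubw}+\varepsilon}+\mathsf{OUT}$ |
| Conjunctive | $(\mathsf{IN}^{\mathsf{ghw}}\cdot\mathsf{OUT})^{1+\varepsilon}$ | $\mathsf{IN}^{\mathsf{subw}+\varepsilon}+\mathsf{IN}^{\mathsf{subw}}\cdot\mathsf{OUT}$ |
| Join | $(\mathsf{IN}+\mathsf{AGM})^{1+\varepsilon}$ | $\mathsf{IN}^{1+\varepsilon}+\mathsf{AGM}$ (before compaction) |

If a join query has fractional edge cover number $\rho^*>1$, then (c) gives work $O(\mathsf{IN}^{\rho^*})$. This matches the worst-case size of the result [AGM13]. The term $\mathsf{IN}^{1+\varepsilon}$ in (c) cannot in general be lowered to $\mathsf{IN}^{1+o(1)}$ in this setting (Proposition 6.2).

**Outline.** Section 2 fixes the model and lists known tools. Section 3 presents the sorting algorithm, and Section 4 develops array operations that let a processor find its task on its own. Section 5 proves Theorem 1.2 for small data values. Section 6 transfers it to the other settings.

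**Related work.** Hagerup and Raman gave a randomised algorithm for comparison-based padded sorting that takes constant time with $n^{1+\varepsilon}$ processors [HR92], and a slower deterministic one [HR93]. The best deterministic bound we know is due to Chong and Ramos [CR98]. For this number of processors it is $O(\log\log n)$. Our construction selects minima of windows, as in winnowing [SWA03], and uses the first-differing-bit idea of Cole and Vishkin [CV86]. Schneider and Wattenhofer [SW08] combine similar ideas for distributed symmetry breaking.

Our join algorithm follows the attribute elimination scheme of [NRR13]. Degree partitioning for joins appears in [JR16]. Jayaraman, Ropell and Rudra [JRR21] sum over degree configurations with Hölder's inequality to avoid logarithmic factors in a sequential algorithm for binary relations. Generating one candidate tuple at a time also underlies join sampling, see [KHFH23]. For acyclic joins we adapt the random-access method of Carmeli et al. [CZB+20] to approximate counts and constant access time. The heavy/light plan behind (b) is due to Deep, Zhao, Fan and Koutris [DZFK24].

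Submodular width was introduced by Marx [Mar13], and its free-connex variant is studied in [BS19]. Sequential algorithms that essentially attain it include PANDA [ANS25], Jaguar [AC26a] and Guanaco [AC26b]. Section 5.2 follows Marx and Guanaco in splitting by degree, bounding the recursion by a potential, and correcting an almost submodular function. Guanaco uses exact degrees and runs semijoins to a fixpoint. Our version avoids both in order to run in constant time. We claim no new sequential bounds.

## 2. PRAMs, Databases and Known Tools

### 2.1. Constant-Time CRCW PRAM Algorithms

We use the model of [KSS26]. Words have logarithmic length, and arithmetic and bitwise operations take one step. In the *Arbitrary* model, some concurrent writer succeeds. In the *Common* model, concurrent writers must agree. The number of processors active in a step may depend on earlier results, and the *work* is the total number of steps of all processors.

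All algorithms below are deterministic and take constant time. They use the Arbitrary model unless stated otherwise. Constants may depend on the query and on parameters such as $\varepsilon$. Inputs of bounded size are left to a single processor. Minima are found by comparing all pairs, and rounded logarithms by testing all candidates in parallel.

**Proposition 2.1** ([GZ95], [KSS26, Section 2]). *For all constants $\varepsilon,\lambda,a,c>0$, a Common CRCW PRAM can solve the following tasks for an array of length $n$ in constant time with work $O(n^{1+\varepsilon})$.*

- *(a) Given natural numbers $w_1,\dots,w_n<n^c$, compute integers $s_0=0,s_1,\dots,s_n$ with $s_i-s_{i-1}\ge w_i$ and $s_i\le(1+(\log n)^{-a})(w_1+\dots+w_i)$.*
- *(b) Move the $p$ non-empty cells, in order, into an array of length at most $(1+\lambda)p$.*
- *(c) Link every cell to the nearest non-empty cell on either side.*
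- *(d) Sort the entries by natural-number keys below $n^c$ into an array of length at most $(1+\lambda)n$.*

In [KSS26], part (a) is stated for numbers of $\log n$ bits. Longer numbers can be cut into constantly many pieces, whose prefix sums are then combined linearly.

### 2.2. Databases and Settings

A relation is stored in an array that contains each tuple once and may have empty cells. Input arrays have no empty cells. In the *dictionary setting*, data values are natural numbers of size $O(\mathsf{IN})$. In the *ordered setting*, a processor can only compare two values or copy a value to the output. In the *general setting*, comparisons are restricted to equality tests.

Put $N=\max(2,\mathsf{IN})$. A natural number is *small* if it is bounded by a fixed polynomial in $N$. A tuple of constantly many small numbers can be encoded as one small number. All our arrays have small length.

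We say that a task takes work *almost linear in $n$* if, for every $\delta>0$, it can be solved with work $O((n+N)N^\delta)$. For small $n$, this covers the tasks of Proposition 2.1.

**Proposition 2.2** ([KSS26, Section 5]). *In the dictionary setting, projection, semijoin, union and difference take work almost linear in the total length $n$ of the input arrays. A join $R\Join S$ takes work almost linear in $n+|R\Join S|$.*

After each of these operations we compact the result, so that at least half of its cells are non-empty.

## 3. Padded Sorting by Comparisons

This section uses only the Common model.

**Theorem 3.1.** *For all $\varepsilon,\lambda>0$, there is a deterministic constant-time algorithm that sorts $n$ items, accessed only through comparisons, into an array of length at most $(1+\lambda)n$ with work $O(n^{1+\varepsilon})$.*

By Proposition 2.1(d), it suffices to map the items to polynomially bounded integers in an order-preserving way. We first do this with polynomial work and then reduce the work.

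### 3.1. Nets

Let $X$ be the set of items, and let $\mathrm{id}(x)\in\{0,\dots,n-1\}$ be the input position of $x$. Let $\prec$ be the order of the items, with ties broken by position. Let $\ell$ be the least power of two with $\ell\ge\log n$. We view positions as strings of $\ell$ bits.

The *distance* of two items is the absolute difference of their ranks. With polynomial work, Proposition 2.1(a) gives, for all $x\prec y$, an estimate $d(x,y)$ between their distance and twice their distance.

A set $Z\subseteq X$ is an *$r$-net* if

- (N1) every item has distance at most $10r$ from some element of $Z$, and
- (N2) every interval of at most $r$ items contains at most $4(\ell+1)$ elements of $Z$.

We obtain nets by thinning twice. For $U\subseteq X$, a labelling $f\colon U\to\mathbb Z$ and a radius $r\ge1$, define
$$
\begin{aligned}
U^+&=\{u\in U: f(u)<f(v)\text{ for all }v\in U\text{ with }u\prec v\text{ and }d(u,v)\le2r\},\\
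U^-&=\{u\in U: f(u)<f(v)\text{ for all }v\in U\text{ with }v\prec u\text{ and }d(v,u)\le2r\}.
\end{aligned}
$$
Both sets can be computed with one processor per pair of items.

**Lemma 3.2.**

- *(a) Let $u\prec v$ have distance at most $r$. If both lie in $U^+$, then $f(u)<f(v)$. If both lie in $U^-$, then $f(u)>f(v)$.*
- *(b) Let $u\in U$, and let $B$ be the set of elements of $U$ within distance $2r$ of $u$. If $f$ attains its minimum on $B$ only at $v$, then $v\in U^+\cup U^-$.*

*Proof.* Part (a) holds because $d(u,v)\le2r$. For (b), suppose that $v\preceq u$. Every $v'\in U$ with $v\prec v'$ and $d(v,v')\le2r$ lies at most $2r$ ranks above $v$, and hence in $B$. Thus $f(v)<f(v')$, which shows $v\in U^+$. Symmetrically, $u\prec v$ implies $v\in U^-$. ∎

**Lemma 3.3.** *For a given $r\ge1$, an $r$-net can be computed with work polynomial in $n$.*

*Proof.* First thin $X$ with the labelling $\mathrm{id}$ and radius $4r$. Positions are distinct, so by Lemma 3.2(b) every item is within distance $8r$ of $X^+\cup X^-$.

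Let $U=X^+$. For $u\in U$, let $u'$ be its $\prec$-successor in $U$. If $u'$ exists and $\mathrm{id}(u)<\mathrm{id}(u')$, let $f(u)$ be the length of the longest common prefix of these two bit strings. Otherwise let $f(u)=-1$. Successors and prefix lengths are found by exhaustive parallel tests. Now thin $U$ with $f$ and radius $r$.

We claim that Lemma 3.2(b) applies to every $u\in U$. Let $u_1\prec\dots\prec u_s$ be the elements of the corresponding set $B$. They are consecutive in $U$ and have pairwise distance at most $4r$. By Lemma 3.2(a) for the first thinning, their positions increase. Hence $f(u_i)\ge0$ for $i<s$.

If $f(u_s)=-1$, this is the unique minimum. Otherwise,
$$\mathrm{id}(u_1)<\dots<\mathrm{id}(u_s)<\mathrm{id}(u_s').$$
Let $p$ be the length of the longest prefix common to all these strings. Along the sequence, bit $p+1$ changes exactly once. So $f$ takes the value $p$ exactly once on $B$ and is larger elsewhere. This proves the claim.

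Every element of $U$ is therefore within distance $2r$ of $U^+\cup U^-$. Since $f$ has at most $\ell+1$ values, Lemma 3.2(a) shows that $U^+$ and $U^-$ each have at most $\ell+1$ elements in any interval of at most $r$ items.

Treat $X^-$ in the same way, with the condition $\mathrm{id}(u)>\mathrm{id}(u')$ in the definition of $f$. The union of the four resulting sets is an $r$-net. ∎

### 3.2. Order-Preserving Codes with Polynomial Work

**Lemma 3.4.** *There is a constant $c_0\ge2$ such that, with work $O(n^{c_0})$, one can compute natural numbers $\mathrm{code}(x)<n^{c_0}$ with $\mathrm{code}(x)<\mathrm{code}(y)$ whenever $x\prec y$.*

*Proof.* Let $J$ be least with $\ell^J\ge n$. Put $Z_0=X$, which is a $1$-net. In parallel, compute an $\ell^j$-net $Z_j$ for each $j=1,\dots,J$. For $0\le j\le J$, define
$$I_j(x)=\{y\preceq x:\text{ no }z\text{ with }y\preceq z\preceq x\text{ lies in }Z_{j+1}\cup\dots\cup Z_J\}$$
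and $c_j(x)=|I_j(x)\cap Z_j|$.

The set $I_j(x)$ is an interval of at most $20\ell^{j+1}$ items. This is clear for $j=J$. For $j<J$, a longer interval would meet $Z_{j+1}$, by (N1) applied to a middle item. Cutting $I_j(x)$ into at most $20\ell$ intervals of at most $\ell^j$ items and using (N2), we get
$$c_j(x)\le80\ell(\ell+1)<\ell^3$$
for large $n$. We take these numbers as digits in base $\ell^3$:
$$\mathrm{code}(x)=\sum_{j=0}^J c_j(x)\,\ell^{3j}<\ell^{3(J+1)}\le(n\ell^2)^3.$$

Let $x\prec y$, and let $j$ be the largest index such that $Z_j$ meets the interval $(x,y]$. It exists because $y\in Z_0$. For all $i\ge j$, we have $I_i(y)=I_i(x)\cup(x,y]$. Thus $c_i(y)=c_i(x)$ for $i>j$, while $c_j(y)>c_j(x)$. Hence $\mathrm{code}(x)<\mathrm{code}(y)$.

It remains to compute the codes. Membership in $I_j(x)\cap Z_j$ is decided by an exhaustive test. Proposition 2.1(a) with $a=4$ yields an integer that exceeds $c_j(x)$ by at most $\ell^3/(\log n)^4$. For large $n$ this is less than $1$, so the integer equals $c_j(x)$.

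Finally, for every $x$, every $z<\ell^{3(J+1)}$ and every $j$, one processor checks whether digit $j$ of $z$ equals $c_j(x)$. This takes a shift and a mask, as $\ell$ is a power of two. Only $z=\mathrm{code}(x)$ passes all checks for $x$. ∎

### 3.3. Reducing the Work

We use a multiway merge based on regular sampling. Each item computes its code independently of the others, so processors can be assigned in advance. Let $\infty$ be larger than all items.

**Lemma 3.5.** *Let $h\ge1$ be a constant. Suppose we are given $s$ weakly increasing lists, each of length $s^h$, without empty cells and ending in $\infty$. For every item $x$ that occurs in them, a number $\mathrm{code}(x)<s^{2c_0h}$ can be computed with work $O(s^{2c_0})$, such that $x\prec y$ implies $\mathrm{code}(x)<\mathrm{code}(y)$.*

*Proof.* In each list, the item $x$ maintains a block that contains the first entry $\succeq x$. Initially this is the whole list. It performs $h$ rounds of the following steps.

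1. Cut each block into $s$ equal parts. The last entries of all parts, in a fixed order, form a sample of size $s^2$.
2. Apply Lemma 3.4 to the sample. The next digit of $\mathrm{code}(x)$, most significant first and in base $s^{2c_0}$, is the least code of a sample entry $\succeq x$.
3. Replace each block by its first part whose last entry is $\succeq x$.

Suppose that $x\prec y$ begin a round with the same blocks. They compute the same sample codes, since the output of a Common PRAM is determined by its input. The digit of $x$ is then at most that of $y$. If the digits are equal, every sample entry $\succeq x$ is also $\succeq y$, so the new blocks agree as well.

In the last round the parts are single cells, and $x$ itself is in the sample. The digits therefore differ in that round at the latest. ∎

*Proof of Theorem 3.1.* Fix a large integer $p$, and let $s$ be the least power of two with $s^p\ge n$. Add dummy items so that $n=s^p$. This increases $n$ by a factor of at most $2^p$.

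There are $p$ stages. Before stage $h$, the input is divided into segments of $s^{h-1}$ items. Each segment is available as a weakly increasing list of length $s^h$ that contains all its items, no other items, and ends in $\infty$. For $h=1$, the list is one item followed by copies of $\infty$.

Stage $h$ combines $s$ segments at a time. Lemma 3.5 gives their $s^h$ items codes below $(s^h)^{2c_0}$. Proposition 2.1(d) sorts them into at most $2s^h$ cells. Extend this array to length $s^{h+1}$, write $\infty$ into the last cell, and fill each empty cell from the next non-empty one.

For any fixed $\delta>0$, a stage takes work $O(ns^{2c_0}+(ns)^{1+\delta})$. This is $O(n^{1+\varepsilon})$ for large $p$ and small $\delta$. At the end, take the array produced by Proposition 2.1(d) in stage $p$, delete the dummies and compact it. ∎

## 4. Algorithms for Basic Array Operations

The first two lemmas of this section build structures that a *single* processor can query in constant time. Using them $p$ times therefore costs only $O(p)$, even if $p$ is much larger than the input.

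### 4.1. Search

The first structure is a trie of constant depth. Its nodes are named as in the array hash tables of [KSS26].

**Lemma 4.1.** *An array of length $n$ whose entries have small keys can be preprocessed with work almost linear in $n$, so that one processor can find in constant time a cell with the least key $\ge z$, for any given $z$, or report that there is none.*

*Proof.* Let $b$ be a power of two of order $N^{\delta/3}$. In base $b$, the keys have a constant number $h$ of digits. Give the empty prefix the name $1$.

For $t=1,\dots,h$, initialise an empty $n\times b$ table $\mathrm{child}_t$. The processor of a non-empty cell $i$ knows the name $v$ of the first $t-1$ digits of its key, and the next digit $d$. It writes $i$ into $\mathrm{child}_t[v,d]$ and reads back the winner, which becomes the name of the first $t$ digits. Distinct prefixes of equal length get distinct names. The name of a whole key is a cell that holds it.

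For $t=h,\dots,1$, compute $\mathrm{least}_t[v,d]$, a cell with the least key that continues the prefix $v$ by a digit $\ge d$. To do so, $b^2$ processors find the least $d'\ge d$ for which $v'=\mathrm{child}_t[v,d']$ is defined. The entry is $v'$ if $t=h$, and $\mathrm{least}_{t+1}[v',0]$ otherwise. It is undefined if there is no such $d'$. The total work is $O(nb^3)$.

A query $z<b^h$ follows the digits $z_1,\dots,z_h$ through the child tables. If this succeeds, it has found the key $z$. Otherwise it takes the longest visited prefix $v$, of length $t-1$ say, for which $\mathrm{least}_t[v,z_t+1]$ is defined, and returns that entry. If there is no such prefix, or if $z\ge b^h$, then all keys are below $z$. ∎

In particular, one processor can look up a tuple in a preprocessed relation. We can also remove duplicates by keeping only the cells that the search returns.

### 4.2. Processor Allocation

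Suppose that each entry $t$ of an array has a small key and a small weight $w(t)\ge1$. Let $w(\kappa)$ be the total weight of the entries with key $\kappa$. A *$\lambda$-selector* provides, for each $\kappa$,

- an integer $W(\kappa)$ with $w(\kappa)\le W(\kappa)\le(1+\lambda)w(\kappa)$, and
- pairwise disjoint intervals $I(t)\subseteq[0,W(\kappa))$ of exactly $w(t)$ integers, one for each entry $t$ with key $\kappa$.

One processor can obtain $W(\kappa)$ in constant time. It can also *query* $(\kappa,z)$ in constant time. The query returns the entry $t$ with key $\kappa$ and $z\in I(t)$, together with the *offset* $z-\min I(t)$. It *fails* if there is no such entry.

**Lemma 4.2.** *For every $\lambda>0$, a $\lambda$-selector can be built with work almost linear in the length of the array.*

*Proof.* Pad the array to length at least $N$ and sort it by key. Using Proposition 2.1(c), mark the first and last entry of each key and link all cells to these marks.

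Consider a key $\kappa$ whose entries span $g$ cells. Pad its sequence of weights with zeros to length $g+\lceil N^{\delta/3}\rceil$, so that the weights are polynomially bounded in the length. Proposition 2.1(a), with a sufficiently small $\varepsilon$, computes prefix sums $s_i$ with work $O(gN^\delta)$. All keys can thus be treated at once, with $\Theta(N^\delta)$ processors and memory cells reserved for each cell of the sorted array.

Let $W(\kappa)$ be the last prefix sum. For the entry $t$ in position $i$, put $I(t)=[s_i-w(t),s_i)$. These intervals are disjoint because $s_i-s_{i-1}\ge w(t)$. Store $W(\kappa)$ and $I(t)$ with $t$.

Now apply Lemma 4.1 to the pairs $(\kappa,\max I(t))$, ordered lexicographically. The search for $(\kappa,z)$ yields the only entry that can answer the query. The search for $(\kappa,0)$ yields $W(\kappa)$, or shows that $\kappa$ is absent and $W(\kappa)=0$. ∎

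With unit weights and $\lambda=1$, the number $W(\kappa)$ lies between the number of entries with key $\kappa$ and twice that number. We call it the *estimate* for this group of entries.

### 4.3. Compaction of Sparse Arrays

**Lemma 4.3.** *For all $\varepsilon,\lambda>0$, an array of small length $n$ with $p$ non-empty cells can be compacted to length at most $(1+\lambda)p$ with work $O(n+(p+N)^{1+\varepsilon})$.*

*Proof.* Assume $\varepsilon\le1$. Cut the array into blocks of length $b=\Theta(N^{\varepsilon/3})$ and flag the non-empty blocks. Compact the list of flagged blocks with work $O(\lceil n/b\rceil^{1+\delta})$, which is $O(n)$ for sufficiently small $\delta$. Copy these blocks into an array of length at most $2pb$, and compact that array with work $O((pb)^{1+\varepsilon/3})$. ∎

## 5. Query Evaluation in the Dictionary Setting

Let $q$ be a conjunctive query with variable set $V$, and let $k=|V|$. As in [KSS26], atoms contain no constants and no repeated variables. We may assume that every atom has a variable and that no input relation is empty. A *solution* is a tuple over $V$ that satisfies all atoms. The *answers* are the projections of the solutions onto the free variables. In a *join query*, all variables are free.

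A *tree decomposition* is a tree with bags $\chi(v)\subseteq V$ such that the variables of each atom lie in some bag, and the nodes containing any given variable are connected. It is *free-connex* if the bags of some connected set of nodes contain together exactly the free variables. Empty bags are allowed.

A *polymatroid* is a monotone submodular function $g\colon2^V\to\mathbb R$ with $g(\emptyset)=0$. It is *edge-dominated* if it is at most $1$ on the variable set of each atom. The *submodular width* is
$$\mathsf{subw}(q)=\sup_g\ \min_\chi\ \max_v\ g(\chi(v)),$$
where $g$ ranges over edge-dominated polymatroids and $\chi$ over tree decompositions. Allowing only free-connex decompositions gives $\mathsf{fsubw}(q)$. Both widths are at least $1$. Acyclic queries have $\mathsf{subw}=1$, and free-connex acyclic queries have $\mathsf{fsubw}=1$ [BDG07].

### 5.1. Acyclic Conjunctive Queries

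A *tree instance* is a rooted tree of constant size with bags $\chi(v)$ that satisfy the connectedness condition, and with a relation $P_v$ over each bag. Its *join* $\mathcal J$ is the join of all $P_v$. Let $M\ge N$ bound the lengths of its arrays.

We write $K_v$ for the intersection of $\chi(v)$ with the bag of the parent of $v$, and put $K_v=\emptyset$ at the root. Let $m$ be the number of nodes, and $m_v$ the number of nodes in the subtree of $v$.

**Lemma 5.1.** *For every $\lambda>0$, a number $W$ with $|\mathcal J|\le W\le(1+\lambda)|\mathcal J|$ can be computed with work almost linear in $M$. Afterwards, $\mathcal J$ can be written into an array of length $W$ with work $O(1+W)$.*

*Proof.* Choose $\lambda'>0$ with $(1+\lambda')^m\le1+\lambda$. Working bottom-up, give each $t\in P_v$ the key $t[K_v]$ and the weight
$$w_v(t)=\prod_{u\text{ child of }v}W_u(t[K_u]).$$
Discard the tuples of weight zero and build a $\lambda'$-selector, whose totals we call $W_v(\kappa)$.

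One processor *decodes* a triple $(v,\kappa,z)$ as follows. It queries the selector of $v$ and obtains a tuple $t$ and an offset below $w_v(t)$. It writes the offset in mixed radix, with one digit $z_u<W_u(t[K_u])$ for each child $u$. It then decodes all triples $(u,t[K_u],z_u)$ and combines the results with $t$. Decoding fails if any query fails.

Let $\mathcal J_v(\kappa)$ be the set of tuples in the join of the subtree of $v$ that agree with $\kappa$. By connectedness, it is the disjoint union, over all $t\in P_v$ with key $\kappa$, of the products $\{t\}\times\prod_u\mathcal J_u(t[K_u])$. By induction, each of its tuples is decoded from exactly one $z<W_v(\kappa)$, all other $z$ fail, and
$$W_v(\kappa)\le(1+\lambda')^{m_v}|\mathcal J_v(\kappa)|.$$
Let $W$ be the total at the root. For each $z<W$, processor $z$ decodes $z$ and writes the result, if there is one, into cell $z$. ∎

For projections we use the *full reduction* [Yan81]. It consists of constantly many semijoins and establishes $P_v=\pi_{\chi(v)}(\mathcal J)$ for all $v$. Afterwards, the join over any connected set of nodes equals the projection of $\mathcal J$ onto the union of their bags. Lemma 5.1 thus already handles free-connex projections. For arbitrary projections we run the plan of [DZFK24] with estimates in place of exact degrees.

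**Lemma 5.2.** *Let $Y$ be a set of variables of a tree instance, $Q=\pi_Y(\mathcal J)$ and $n_Q=\max(1,|Q|)$. For every $\delta>0$, the relation $Q$ can be computed in an array of length at most $2|Q|$ with work $O(MN^\delta n_Q^{1-1/m})$.*

*Proof.* We describe an attempt with an integer parameter $\Delta\ge1$. Let $Y_v$ be the set of variables of $Y$ that occur in the subtree of $v$ but not in $K_v$. Working bottom-up, for a node $v$ with children $u_1,\dots,u_r$ compute
$$G_v=\pi_{K_v\cup Y_v}(P_v\Join L_{u_1}\Join\dots\Join L_{u_r}),$$
joining from left to right. If $v$ is not the root, group $G_v$ by $K_v$. The groups with estimate at most $\Delta^{m_v}$ form $L_v$, and the others form $H_v$.

All joins leading to $G_v$ have at most $M\Delta^{m_v-1}$ tuples. Each group of $H_v$ has more than $\Delta^{m_v}/2$ tuples, so $H_v$ has at most $2M/\Delta$ groups.

For each non-root node $v$, form a new tree instance by replacing the subtree of $v$ with a single node that has bag $K_v$ and relation $\pi_{K_v}(H_v)$. Let $\mathcal J'$ be its join, and let $Y'=Y\setminus Y_v$. Every tuple of $\pi_{Y'}(\mathcal J')$ extends to more than $\Delta/2$ tuples of $Q$, so there are at most $2n_Q/\Delta$ such tuples.

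Compute $C_v=\pi_{K_v\cup Y'}(\mathcal J')$ by Yannakakis' algorithm, with the new node as root. After the full reduction, every intermediate result is a projection of $\mathcal J'$ onto variables from $Y'$ and from one bag. It therefore has at most $2Mn_Q/\Delta$ tuples. The same bound holds for $H_v\Join C_v$, since its tuples with a fixed $K_v$-value project injectively into $Q$.

The attempt returns
$$G_{\mathrm{root}}\ \cup\bigcup_{v\ne\mathrm{root}}\pi_Y(H_v\Join C_v).$$
This set is contained in $Q$. Conversely, let $t\in\mathcal J$. If $t[K_v\cup Y_v]\in L_v$ for all non-root nodes $v$, then $t[Y]\in G_{\mathrm{root}}$. Otherwise, take a deepest $v$ for which this fails. Then $t[K_v\cup Y_v]\in H_v$, and $t[Y]$ lies in the term for $v$. So the attempt returns $Q$.

Before each binary join, estimate its size within a factor of $2$ by Lemma 5.1. Abandon the attempt if the estimate exceeds $4M\Delta^{m-1}$. An attempt then takes work $O(M\Delta^{m-1}N^{\delta/2})$. By the bounds above, it is not abandoned if $\Delta^m\ge n_Q$.

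Try $\Delta=1,b,b^2,\dots$ for an integer $b\ge2$ of order $N^{\delta/(2m)}$. As $n_Q$ is small, constantly many attempts suffice, and the last one has $\Delta\le b\,n_Q^{1/m}$. ∎

### 5.2. General Conjunctive Queries

Only finitely many sets of bags exist. We can therefore fix a finite list $\mathcal T$ of tree decompositions that suffices for the minimum in the definition of $w=\mathsf{subw}(q)$. We can do the same with free-connex decompositions and $w=\mathsf{fsubw}(q)$. The next lemma holds in both cases.

**Lemma 5.3.** *For every $\varepsilon>0$, one can compute with work $O(N^{w+\varepsilon})$ a constant number of tree instances over decompositions from $\mathcal T$, such that the union of their joins is the set of solutions of $q$.*

*Proof.* For an integer $p$, put $C=p+1+4k^2$ and $L=\lfloor wC\rfloor+2$. Choose $p$ so large that $L/p\le w+\varepsilon/2$. Let $b$ be the least power of two with $b^p\ge N$. Then $b\ge2$ and $b^L=O(N^{w+\varepsilon/2})$.

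*States.* A state consists of a family $\mathcal F$ of subsets of $V$ and, for each $S\in\mathcal F$, a non-empty relation $P_S$ over $S$ with at most $b^L$ tuples. It *covers* a solution $t$ if $t[S]\in P_S$ for all $S\in\mathcal F$. The initial state has $P_\emptyset=\{()\}$ and, for each variable set of an atom, the relation of one such atom. It covers all solutions.

For $S\subseteq T\in\mathcal F$, group $P_T$ by $S$. Let $d(T|S)$ be the size of the largest group. Let $e(T|S)$ be the least integer $e\ge0$ such that the estimates of all groups are at most $b^e$. Then
$$e(T|S)-2<\log_b d(T|S)\le e(T|S).\tag{1}$$
Write $e(T)=e(T|\emptyset)$ for $T\in\mathcal F$, and $e(T)=\infty$ otherwise.

To *restrict $S$ by* a relation $R$ means to replace $P_S$ with $P_S\cap R$ if $S\in\mathcal F$, and otherwise to add $S$ to $\mathcal F$ with $P_S=R$. We apply the following rules for as long as one applies, discarding every state in which a relation becomes empty.

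- **Project.** If $S\subseteq T\in\mathcal F$ and $e(S)\ge e(T)+3$, restrict $S$ by $\pi_S(P_T)$.
- **Join.** If $S,T\in\mathcal F$ and $a=e(S)+e(T|S\cap T)$ satisfies $a\le L$ and $e(S\cup T)\ge a+3$, restrict $S\cup T$ by $P_S\Join P_T$.
- **Split.** If $S\subseteq T$ both lie in $\mathcal F$ and $e(S)+e(T|S)\ge e(T)+7$, call an $S$-group of $P_T$ *heavy* if its estimate exceeds $b^{e(T|S)-3}$. Create two successor states. In the first, delete the heavy groups from $P_T$. In the second, restrict $S$ by the set of $S$-values of the heavy groups.

The join in the second rule has at most $b^a\le b^L$ tuples. Hence all rules preserve the size bound and take work almost linear in $b^L$. Every covered solution is still covered by some successor.

*Termination.* Consider the potential
$$\Phi=\sum_{S\subseteq T\subseteq V}\varphi(T|S),\qquad \varphi(T|S)=\begin{cases}\log_b d(T|S)&\text{if }T\in\mathcal F,\\ L+1&\text{otherwise.}\end{cases}$$
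All terms are non-negative, and none ever increases. We show that some term falls by at least $1$ in every successor. This is clear when a set is added to $\mathcal F$. Otherwise, by (1), Project lowers $\varphi(S|\emptyset)$ and Join lowers $\varphi(S\cup T|\emptyset)$ by at least $1$.

In the first successor of Split, $\varphi(T|S)$ falls from above $e(T|S)-2$ to at most $e(T|S)-3$. For the second successor, note that a heavy group has more than $b^{e(T|S)-4}$ tuples. The number of heavy groups is thus at most
$$b^{e(T)-e(T|S)+4}\le b^{e(S)-3},$$
so $\varphi(S|\emptyset)$ falls by at least $1$.

The recursion therefore has depth at most $3^k(L+1)$ and creates only constantly many states.

*Final states.* Suppose that no rule applies, and put $h(S)=\min(e(S),L)$. Since Project does not apply, $\mathcal F$ is closed under subsets and
$$h(S)\le h(T)+2\quad\text{for all }S\subseteq T.\tag{2}$$
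We claim that also
$$h(S\cup T)+h(S\cap T)\le h(S)+h(T)+8\quad\text{for all }S,T.\tag{3}$$
If $h(S)=L$ or $h(T)=L$, this follows from (2) and $h(S\cup T)\le L$. Otherwise $S$, $T$ and $S\cap T$ lie in $\mathcal F$. Since Split does not apply,
$$a=e(S)+e(T|S\cap T)\le h(S)+h(T)-h(S\cap T)+6.$$
Since Join does not apply, $a>L$ or $e(S\cup T)\le a+2$. In either case $h(S\cup T)\le a+2$, which proves (3).

Now define
$$g(S)=h(S)-h(\emptyset)+4|S|(2k-|S|).$$
The last summand grows by at least $4$ under a proper inclusion. For incomparable $S$ and $T$, it satisfies the submodular inequality with slack $8|S\setminus T||T\setminus S|\ge8$. By (2) and (3), $g$ is a polymatroid.

If $S$ is the variable set of an atom, then $|P_S|\le b^p$. Hence $h(S)\le p+1$ and $g(S)\le C$, so $g/C$ is edge-dominated. Moreover, $h(\emptyset)\le1$. Some decomposition in $\mathcal T$ therefore satisfies
$$h(\chi(v))\le g(\chi(v))+1\le wC+1<L$$
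for all $v$. In particular, all its bags lie in $\mathcal F$.

For each final state, the algorithm picks a decomposition from $\mathcal T$ whose bags lie in $\mathcal F$. It semijoins each $P_{\chi(v)}$ with all atoms whose variables lie in $\chi(v)$. The join of the resulting tree instance contains every solution covered by the state, and it contains only solutions. ∎

*Proof of Theorem 1.2(a) and (b) in the dictionary setting.* For (a), apply Lemma 5.3 with free-connex decompositions and $\varepsilon/2$, and fully reduce each instance. The answers $Q_i$ contributed by instance $i$ are then the join over a connected set of its nodes. Lemma 5.1 writes them into at most $2|Q_i|\le2\,\mathsf{OUT}$ cells with work $O(N^{w+\varepsilon}+\mathsf{OUT})$.

One processor can test membership in $Q_i$ by looking up a tuple's restrictions in the relations of these nodes, using Lemma 4.1. Concatenate the constantly many arrays, and erase every tuple that also belongs to an earlier $Q_i$. This proves (a).

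For (b), apply Lemma 5.3 with arbitrary decompositions, apply Lemma 5.2 to each instance, and take the union. Let $m\ge2$ bound the number of nodes of the decompositions in $\mathcal T$, and put $\gamma=1/m$. For every $\delta>0$, this can be done with work $O(N^{w+\delta}(1+\mathsf{OUT})^{1-\gamma})$. The second bound follows with $\delta=\varepsilon/m$ from Young's inequality
$$N^\delta(1+\mathsf{OUT})^{1-1/m}\le N^{m\delta}+1+\mathsf{OUT}.\qquad∎$$

### 5.3. Worst-Case Optimal Work for Join Queries

Let $q=R_1\Join\dots\Join R_m$. Number the attributes $1,\dots,k$, and let $E_i$ be the attribute set of $R_i$. A *fractional edge cover* is a vector $x\in[0,1]^m$ with $\sum_{i:\,j\in E_i}x_i\ge1$ for every attribute $j$. We put
$$\mathsf{AGM}=\min_x\prod_i|R_i|^{x_i}.$$
The number $\rho^*$ is the minimum of $\sum_ix_i$, so $\mathsf{AGM}\le\mathsf{IN}^{\rho^*}$. For a vector $\sigma$ of natural numbers, $\|\sigma\|$ denotes the sum of its entries.

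We need the following generalisation of Hölder's inequality.

**Proposition 5.4** ([Fri04]). *Let $x$ be a fractional edge cover with support $I$, and let the functions $f_i\colon\mathbb N^{E_i}\to\mathbb R_{\ge0}$ have finite support. Then*
$$\sum_{\mu\in\mathbb N^k}\ \prod_{i\in I}f_i(\mu[E_i])^{x_i}\le\prod_{i\in I}\Big(\sum_\nu f_i(\nu)\Big)^{x_i}.$$

**Types.** We give each tuple $t\in R_i$ a *type* $\tau(t)\in\mathbb N^{E_i}$, defining its entries in decreasing order of $j\in E_i$. Let $t_{<j}$ be the restriction of $t$ to the attributes below $j$, and let $\tau_{>j}(t)$ be the part of the type defined so far. Put
$$\kappa_j(t)=(t_{<j},\tau_{>j}(t)),\qquad A_{i,j}(\kappa)=\{u[j]:u\in R_i,\ \kappa_j(u)=\kappa\}.$$
Build a $1$-selector $\mathcal S_{i,j}$ that has one entry of key $\kappa$ and weight $1$ for each value in $A_{i,j}(\kappa)$. With $W_{i,j}$ denoting its totals, set
$$\tau_j(t)=\lceil\log_2W_{i,j}(\kappa_j(t))\rceil.$$
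This takes work almost linear in $N$ and ensures
$$W_{i,j}(\kappa_j(t))\le2^{\tau_j(t)}\le4\,|A_{i,j}(\kappa_j(t))|.\tag{4}$$
Let $R_i^\sigma$ be the set of tuples of $R_i$ with type $\sigma$.

**Lemma 5.5.** *If $R_i^\sigma$ is non-empty, then $2^{\|\sigma\|}\le4^{|E_i|}\,|R_i^\sigma|$.*

*Proof.* The key $\kappa_j(t)$ determines $\tau_j(t)$, and therefore also the key of $t$ for the next smaller attribute. By induction it determines all of $\tau(t)$.

Let $t\in R_i^\sigma$. Then every $u\in R_i$ with $\kappa_j(u)=\kappa_j(t)$ lies in $R_i^\sigma$ and has $u_{<j}=t_{<j}$. By (4), the prefix $t_{<j}$ continues within $R_i^\sigma$ with at least $2^{\sigma_j}/4$ different values of attribute $j$. Multiplying over all $j\in E_i$ gives the claim. ∎

**Candidates.** Fix a fractional edge cover $x$ with support $I$. A *configuration* $\boldsymbol\sigma=(\sigma_i)_{i\in I}$ chooses for each $i\in I$ a type $\sigma_i$ with $R_i^{\sigma_i}\ne\emptyset$. It determines a vector $\mu=\mu(\boldsymbol\sigma)\in\mathbb N^k$ by
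$$\mu_j=\min\{\sigma_{i,j}:i\in I,\ j\in E_i\}.$$
Let $i(j)$ be the least index that attains this minimum. A *candidate* is a tuple $(\boldsymbol\sigma,z_1,\dots,z_k)$ with $0\le z_j<2^{\mu_j}$ for all $j$.

One processor turns a candidate into a tuple $t$ in constant time, as follows.

1. For $j=1,\dots,k$, let $i=i(j)$. Form the key $\kappa$ from the values of $t$ already chosen on $E_i$ and from the entries of $\sigma_i$ above $j$. Query $\mathcal S_{i,j}$ with $(\kappa,z_j)$. Stop if the query fails. Otherwise let $t[j]$ be the returned value.
2. Using Lemma 4.1, check that $t[E_i]\in R_i$ for all $i$, and that $t[E_i]$ has type $\sigma_i$ for all $i\in I$. If so, output $t$.

**Lemma 5.6.** *Only answers are output, and every answer is output by exactly one candidate.*

*Proof.* The first claim follows from step 2. Let $t$ be an answer. Step 2 forces $\sigma_i=\tau(t[E_i])$ for all $i\in I$, which fixes the configuration.

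Suppose that the values $t[1],\dots,t[j-1]$ have been chosen, and let $i=i(j)$. The key formed in step 1 is then $\kappa=\kappa_j(t[E_i])$, and $t[j]\in A_{i,j}(\kappa)$. Exactly one number $z_j$ makes the selector return $t[j]$. By (4), it satisfies
$$z_j<W_{i,j}(\kappa)\le2^{\sigma_{i,j}}=2^{\mu_j}.$$
The claim follows by induction on $j$. ∎

Bounding each configuration separately would lose a polylogarithmic factor. The next lemma avoids this. It treats $\mu$ as a tuple of a second join over the same hypergraph, and it uses that configurations become geometrically cheaper as the types exceed $\mu$.

**Lemma 5.7.** *The number of candidates is at most*
$$\prod_{i\in I}\left(\frac{4^{x_i}}{1-2^{-x_i}}\right)^{|E_i|}\cdot\prod_{i\in I}|R_i|^{x_i}.$$

*Proof.* A configuration has $2^{\|\mu\|}$ candidates. It is determined by $\mu$ and the vectors $\eta_i=\sigma_i-\mu[E_i]\in\mathbb N^{E_i}$ for $i\in I$. Since $x$ is a cover,
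$$\|\mu\|\le\sum_{i\in I}x_i\|\mu[E_i]\|=\sum_{i\in I}x_i\big(\|\sigma_i\|-\|\eta_i\|\big).$$
With Lemma 5.5, this gives
$$2^{\|\mu\|}\le\prod_{i\in I}4^{x_i|E_i|}\;2^{-x_i\|\eta_i\|}\;\big|R_i^{\mu[E_i]+\eta_i}\big|^{x_i}.$$

First fix all $\eta_i$ and sum the right-hand side over $\mu\in\mathbb N^k$. Apply Proposition 5.4 with $f_i(\nu)=|R_i^{\nu+\eta_i}|$. The types partition $R_i$, so $\sum_\nu f_i(\nu)\le|R_i|$. The sum over $\mu$ is thus at most
$$\prod_{i\in I}4^{x_i|E_i|}\;2^{-x_i\|\eta_i\|}\;|R_i|^{x_i}.$$
Now sum over the $\eta_i$. Each of the $|E_i|$ entries of $\eta_i$ contributes a geometric series with sum $1/(1-2^{-x_i})$. ∎

*Proof of Theorem 1.2(c) in the dictionary setting.* Compute the types and the selectors $\mathcal S_{i,j}$, preprocess the relations by Lemma 4.1, and flag the types that occur. There are only $(\log N)^{O(1)}$ configurations.

For each of the constantly many vertices $x$ of the cover polytope, list the configurations and build a $1$-selector on them, with a single key and the weights $2^{\|\mu(\boldsymbol\sigma)\|}$. All of this takes work $O(N^{1+\varepsilon})$.

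Choose the vertex whose selector has the least total $W$. The minimum defining $\mathsf{AGM}$ is attained at a vertex, because the logarithm of the objective is linear in $x$. Lemma 5.7 therefore gives $W=O(\mathsf{AGM})$, with a constant that depends only on $q$.

Activate $W$ processors. Processor $z$ queries the chosen selector with $z$. If the query succeeds, the processor obtains a configuration and an offset of $\|\mu\|$ bits, which it cuts into $z_1,\dots,z_k$. Every candidate reaches exactly one processor in this way. The processor evaluates its candidate and writes the result, if there is one, into cell $z$. By Lemma 5.6, the array contains exactly the answers, each of them once. This phase takes work $O(W)$. ∎

The last sentence of Theorem 1.2 follows in all three cases from Lemma 4.3.

## 6. Query Evaluation in Other Settings

Theorem 3.1 lets us reduce the ordered setting to the dictionary setting without any presorted arrays.

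**Lemma 6.1.** *For every $\varepsilon>0$, the values of a database in the ordered setting can be replaced injectively by numbers of size $O(N)$ with work $O(N^{1+\varepsilon})$. One processor can output the value that belongs to such a number in constant time.*

*Proof.* Sort references to all $O(N)$ occurrences of values by Theorem 3.1. Using predecessor links, mark the first occurrence of each value in the sorted array. Link every occurrence to the nearest marked cell at or before it, and let the index of that cell be its number. That cell holds a reference to the original value. ∎

To evaluate a query in the ordered setting, apply Lemma 6.1, run the algorithm from Section 5, and translate each output cell back. This completes the proof of Theorem 1.2.

The lemma also applies to semijoin algebra queries, which take linear work in the dictionary setting [KSS26, Section 6]. In the ordered setting they now take work $O(\mathsf{IN}^{1+\varepsilon})$ instead of $O(\mathsf{IN}^2)$. In the general setting, a dictionary can be built with quadratic work [KSS26, Section 7], so Theorem 1.2 holds there with an additional term $O(\mathsf{IN}^2)$.

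Finally, a superlinear input term is unavoidable in the ordered setting, even if $\mathsf{AGM}$ and $\mathsf{OUT}$ are at most $\mathsf{IN}$.

**Proposition 6.2.** *For every $t$ there is a $\beta>0$ such that every deterministic algorithm that evaluates $R(A)\Join S(A)$ in $t$ steps in the ordered setting needs work $\Omega(\mathsf{IN}^{1+\beta})$.*

*Proof.* Häggkvist and Hell [HH82] showed that merging two sorted lists of length $n$ in $t$ rounds requires $\Omega(n^{1+\beta})$ comparisons, for some $\beta=\beta(t)>0$.

Run the query algorithm on disjoint sorted relations of size $n$, resolving write conflicts by processor number. Count equality tests as comparisons. The outcomes of the comparisons, together with the orders of the two lists, generate a partial order.

Suppose that some $r\in R$ and $s\in S$ are incomparable in it. Identifying $r$ with $s$ creates no cycle. So there is an input with $r=s$ on which all comparisons have the same outcomes, and on which the algorithm wrongly returns the empty relation. Hence the comparisons determine the merged order, and the lower bound applies. ∎

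## 7. Conclusion

For acyclic queries and join queries, constant parallel time costs only an additive term $\mathsf{IN}^{1+\varepsilon}$ over Yannakakis' bounds and the AGM bound. For general conjunctive queries, submodular width can replace hypertree width. None of these results needs small data values or sorted input.

Two questions remain open here. The first is whether a join result can be delivered in an array of length $O(\mathsf{OUT})$ with work $O(\mathsf{IN}^{1+\varepsilon}+\mathsf{AGM})$ on all inputs. Theorem 1.2 achieves this when $\mathsf{OUT}^{1+\varepsilon}=O(\mathsf{AGM})$. The second is whether, for widths greater than one, the factor $\mathsf{IN}^\varepsilon$ in Theorem 1.2(a) can be made polylogarithmic, as it is for PANDA.
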